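# Horizon-Free Learning of Markov Games without the Curse of Multiagents, and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes of self-play are needed to find an $\epsilon$-Nash equilibrium of a time-homogeneous two-player zero-sum Markov game with $S$ states, $A$ and $B$ actions, horizon $H$, and total reward at most $1$ per episode. Existing guarantees either grow polynomially with $H$ or scale with the number $AB$ of joint actions. We show that both costs can be removed together, but not at the usual rate $\epsilon^{-2}$. For every fixed $S\ge5$, once $A+B$ exceeds a constant, the minimax number of episodes is

$$\widetilde\Theta\Big(\frac{A+B}{\epsilon^2}\,\min\Big\{A,\;B,\;H,\;\frac1\epsilon\Big\}\Big).$$

For general $S$, we show that $\widetilde O(\mathrm{poly}(S)(A+B)\epsilon^{-7/2})$ episodes suffice. The horizon enters this bound only through logarithms.

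The upper bounds rest on a deterministic result. In fixed dimension, the $H$-th iterate of a monotone nonexpansive map can be approximated to accuracy $\epsilon$ from $\widetilde O(1/\epsilon)$ evaluations of the map.

## 1 Introduction

Two-player zero-sum Markov games are the basic model of competitive reinforcement learning (RL). In self-play, a learner controls both players for a number of episodes of length $H$ and must then output an approximate Nash equilibrium. Two separate lines of work have shown that this task is cheaper than it first appears.

The first concerns the horizon. If transitions do not depend on time and the total reward is at most one, the number of episodes need not grow polynomially with $H$ [21, 22, 16]. Such guarantees are called ***horizon-free***. For games, they are obtained by estimating the transitions of all $AB$ joint actions.

The second concerns the actions. A learner can find an equilibrium at a cost proportional to $A+B$, without ever trying most joint actions [1, 13]. This is known as ***breaking the curse of multiagents***. These methods treat each of the $H$ steps as a separate learning problem, so their cost is polynomial in $H$.

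> ***Can a single algorithm be horizon-free and also break the curse of multiagents?***

**Our contribution.** The answer is yes. However, the rate $\epsilon^{-2}$, which each line of work attains separately, cannot be kept.

**Theorem 1 (Informal version of Theorems 3 and 4).** *Every algorithm that finds an $\epsilon$-Nash equilibrium needs*

$$\Omega\Big(S\cdot\frac{A+B}{\epsilon^2}\min\{A,B,H,\epsilon^{-1}\}\Big)$$

*episodes. For fixed $S$, this is attained up to logarithmic factors. For general $S$, there is an algorithm that uses*

$$\widetilde O\Big(\mathrm{poly}(S)\cdot\frac{A+B}{\epsilon^2}\min\{A,B,H,\epsilon^{-3/2}\}\Big)$$

*episodes.*

To our knowledge, this is the first guarantee that is both horizon-free and linear in $A+B$. Taking $A=B=H=1/\epsilon$ in the lower bound and applying online-to-batch conversion also rules out a self-play regret bound of $\widetilde O(\mathrm{poly}(S)\sqrt{(A+B)K})$ over $K$ episodes. For a single agent, the analogous bound is achievable [22, 25].

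The upper bound has three ingredients.

- **Value iteration with few queries.** We compute the $H$-step value while solving stage games at only $\widetilde O(1/\epsilon)$ value vectors, for fixed $S$.
- **A sharper bound for the implicit Euler method.** The classical error after $N$ steps is of order $N^{-1/2}$. In $\ell_\infty^S$ we improve this to $SN^{-2/3}$, and to $\mathrm{polylog}(N)/N$ for fixed $S$.
- **A stage-game solver with unequal sampling costs.** One joint action may be sampled $H$ times in an episode and another only once. Our solver gives each action an accuracy matched to its cost.

### 1.1 Related Works

**Dependence on the horizon.** Jiang and Agarwal [12] asked whether long horizons make RL statistically harder. For tabular Markov decision processes (MDPs), the dependence on $H$ was reduced to a logarithm [21, 22] and then removed [17, 23]. Zhou, Zhang, Fazel and Du [25] removed it while attaining the optimal leading term. Li and Yang [16] gave horizon-free bounds for games, scaling with the number of joint actions. As in [22, 24], we allow factors of $\log H$ in a horizon-free bound.

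**The curse of multiagents.** Model-based self-play scales with $AB$ [19]. Bai, Jin and Yu [1] obtained the first bound in $A+B$, which led to V-learning [13]. Li, Chi, Wei and Chen [15] found the optimal rate for time-inhomogeneous games with a generative model. Liu, Luo, Ratliff and Zhang [18] obtain $\sqrt K$ regret without observing the opponent's actions. All of these bounds are polynomial in $H$. In Theorem 1, upper bounds of the form $AB/\epsilon^2$ and $H(A+B)/\epsilon^2$ are in line with this literature. The new parts are the lower bound and the upper bounds that depend on neither $AB$ nor $H$.

**Table 1.** Leading terms of the number of episodes, without logarithms. Results for per-step rewards are rescaled to rewards in $[0,1/H]$. For [15], $H$ generative samples count as one episode.

| Paper | Episodes | Horizon-free? | Linear in $A+B$? |
|---|---|---|---|
| [19] | $HSAB/\epsilon^2$ | No | No |
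| [13] | $H^3S(A+B)/\epsilon^2$ | No | Yes |
| [15] | $HS(A+B)/\epsilon^2$ | No | Yes |
| [16] | $\mathrm{poly}(S)AB/\epsilon^2$ | Yes | No |
| **This paper** | $\mathrm{poly}(S)(A+B)/\epsilon^{7/2}$ | Yes | Yes |
| **This paper**, fixed $S$ | $(A+B)/\epsilon^{3}$ | Yes | Yes |
| **Lower bound**, $A,B,H\ge1/\epsilon$ | $S(A+B)/\epsilon^{3}$ | – | – |

**Techniques from earlier work.** The bounded variation of a monotone value sequence is exploited in [24, 25]. Our Euler analysis uses a potential with one kink per state. Up to affine terms, it has the form that [25] uses to bound the total deviation of an MDP. Comparisons between nearby horizons appear in [17, 23, 25], and Lemma 4 is a constructive comparison of this kind.

The classical Euler estimate is due to Crandall and Liggett [9] and Kobayashi [14], and Vigeral [20] applies it to games. Our stage-game solver combines the symmetrization of [11], the Prod update [6], and multi-scale learning rates [4]. The outer loop is a policy-cover iteration, as in [10].

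**Roadmap.** Section 2 defines the problem. Section 3 explains the obstacles and how we handle them. Section 4 gives the algorithm, and Section 5 lists what remains open. All proofs are in the appendix.

## 2 Problem Setting

**Basic notation.** Let $[N]=\{1,\dots,N\}$. For $x\in\mathbb R^S$, let $\|x\|=\max_s|x(s)|$ and $|x|_+=\max\{0,\max_sx(s)\}$. Let $\iota=\log(8SABH/(\epsilon\delta))$, where $\delta$ is the failure probability. The notation $\widetilde O$ hides powers of $\iota$. When $S$ is said to be fixed, the constant and the power may depend on $S$.

**Time-homogeneous Markov games.** Each episode starts at a fixed state $s_1$. At step $h\in[H]$, the max player chooses $a_h\in[A]$ and the min player simultaneously chooses $b_h\in[B]$. The learner observes $r(s_h,a_h,b_h)\in[0,1]$ and $s_{h+1}\sim P(\cdot\mid s_h,a_h,b_h)$. Both $P$ and $r$ are unknown. The total reward $R=\sum_{h=1}^Hr(s_h,a_h,b_h)$ is at most $1$ on every possible trajectory.

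**Policies and equilibria.** For policies $\mu$ and $\nu$ of the two players, let $V^{\mu,\nu}=\mathbb E_{\mu,\nu}[R]$. The pair is an *$\epsilon$-Nash equilibrium* if

$$\max_{\mu'}V^{\mu',\nu}-\min_{\nu'}V^{\mu,\nu'}\le\epsilon,$$

where deviations may depend on the history. Our algorithm outputs Markov policies $\mu_h(\cdot\mid s)$ and $\nu_h(\cdot\mid s)$.

**Monotone nonexpansive maps.** Let $\mathcal T$ be the set of maps $T:[0,1]^S\to[0,1]^S$ such that

$$TV(s)-TW(s)\le|V-W|_+\qquad\text{for all }V,W,s.$$

These maps are monotone and satisfy $\|TV-TW\|\le\|V-W\|$. An example is the Shapley operator, clipped to $[0,1]$. It maps $W$ to the values of the *stage games* with payoffs $r(s,a,b)+\mathbb E[W(s')\mid s,a,b]$.

## 3 Technique Summary

### 3.1 Hardness

In an MDP, one estimate of $P$ serves all $H$ steps. A learner that avoids the factor $AB$ has no such estimate. It samples each action only against the opponent's relevant mixed strategies, and these change with the remaining time.

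Our lower bound shows that this difficulty is unavoidable. Consider a state that is visited once, when a random fraction $\theta$ of the episode remains. An absorbing state with reward $1/H$ per step is worth exactly $\theta$, so stage payoffs can be affine in $\theta$. We use such payoffs as threats that force the min player to choose $b\approx N\theta$, where $N$ can be of order $1/\epsilon$. The max player must then solve a separate $A$-armed bandit for each of $N$ columns.

An upper bound faces two obstacles. First, although the monotone value sequence passes through only $O(S/\xi)$ cells of a grid of width $\xi$, a rounding error of $\xi$ can be incurred at each of $H$ steps. So we cannot simply solve one stage game per cell. Second, a state visited $H$ times may require accuracy $\epsilon/H$, yet a single exploratory action can leave that state for the rest of the episode.

### 3.2 Solutions

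**Value iteration with few queries.** The first obstacle is handled by the following theorem.

**Theorem 2.** *There is a deterministic algorithm $\mathsf{Iterate}$ that, given $H$, $\epsilon$ and query access to any $T\in\mathcal T$, returns $\widehat V$ with $\|\widehat V-T^H0\|\le\epsilon$. Its number of queries is at most*

$$Q=\min\big\{H,\;\;O(S^5\iota^{7/2}\epsilon^{-3/2}),\;\;(S\iota)^{O(S)}\epsilon^{-1}\big\}.$$

The algorithm replaces $\tau$ applications of $T$ by one implicit Euler step,

$$W_k=W_{k-1}+\tau\,(TW_k-W_k).\tag{1}$$

This is a fixed-point equation for a contraction, which can be solved with few queries by the algorithm of Chen, Li and Yannakakis [8].

**Few slopes.** The classical analysis of (1) requires $\epsilon^{-2}$ steps. We use the fact that an $\ell_\infty$ distance is attained at a single coordinate. During step $k$, the error can therefore grow only at one of $2S$ rates, given by the signed coordinates of $W_k-W_{k-1}$. By duality, the total error is controlled by the movement of a martingale that is penalized for leaving a set of $O(S)$ points. Such a martingale moves much less than a random walk.

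**Certificates.** We do not estimate $P$. For each query $W$ and state $s$, we find a number $v$ and two mixed actions, which certify that the stage value is roughly at most $v$ and roughly at least $v$. These certificates extend by monotonicity to vectors that were never queried. Theorem 2 applies to both the largest and the smallest extension, which yields policies for the two players.

**Charging for samples.** A sampled transition $s\to s'$ is charged $\beta(s,s')$, a measure of the cost of getting back to $s$. The same quantity serves as the tolerance in the certificates and as the exploration bonus. If a policy accumulates much bonus, it reveals a cheaper way to collect samples, and we repeat with smaller charges.

## 4 Algorithm Description

Let $L=C_0\iota$ for a large universal constant $C_0$, and set

$$\eta=\epsilon/4096,\qquad m=\lceil96(2S^2+L)/\epsilon\rceil .$$

**Counts and bonus.** The algorithm works in rounds and *records* $m$ episodes in each. A state is *visited* if it occurs at a step $h\le H$ of a recorded episode. Let $n(s,s')$ be the number of recorded transitions $s\to s'$ plus the number of recorded episodes that visit $s$. Set

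$$\beta(s,s')=\frac{2}{1+n(s,s')}.$$

Thus $\beta=2$ at unvisited states, and $1/n\le\beta\le1$ at visited states.

**Certificates.** Fix a sign $\sigma\in\{\pm1\}$. For a state $s$, a vector $W\in[0,1]^S$ and a number $v\in[0,1]$, let

$$g=r(s,a,b)+\sigma\beta(s,s')+W(s')-v,\qquad\psi(x)=x-2\eta x^2 .$$

Then $|g|\le4$, and $\psi$ is increasing and $2$-Lipschitz on $[-4,4]$. Write $\mathbb E_{a,\nu}$ for expectation over $b\sim\nu$ and $s'\sim P(\cdot\mid s,a,b)$, and define $\mathbb E_{\mu,b}$ likewise.

**Definition 1.** A mixed action $\nu$ is an *upper certificate* for $(s,W,v)$ if $v=1$ or

$$\mathbb E_{a,\nu}\,\psi(g)\le\tfrac12\mathbb E_{a,\nu}\,\beta\quad\text{for all }a.\tag{2}$$

A mixed action $\mu$ is a *lower certificate* for $(s,W,v)$ if $v=0$ or

$$\mathbb E_{\mu,b}\,\psi(-g)\le\tfrac12\mathbb E_{\mu,b}\,\beta\quad\text{for all }b.\tag{3}$$

**The subroutines.** $\mathsf{Planning}(\sigma)$ approximately solves the game with reward $r+\sigma\beta$. It runs $\mathsf{Iterate}$ and answers each query with certified values. Appendix B describes it, together with the stage-game solver and the sampling procedure.

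> **Algorithm 1: Horizon-free self-play**
>
> For rounds $j=1,2,\ldots$:
> 1. Compute $n$ and $\beta$ from the episodes recorded in earlier rounds.
> 2. For $\sigma=\pm1$, let $(\mu^\sigma,\nu^\sigma,v^\sigma)\leftarrow\mathsf{Planning}(\sigma)$.
> 3. Play $\pi^j=(\mu^{+},\nu^{-})$ for $m$ episodes and record them.
> 4. If every transition $s\to s'$ occurred at most $n(s,s')$ times in these $m$ episodes, return $(\mu^{-},\nu^{+})$.

## 5 Discussion

For a fixed number of states, we have determined the sample complexity of self-play up to logarithms. The cheapest method is one of three: learn every joint action, treat every step separately, or solve about $1/\epsilon$ stage games.

Our bounds do not match when $S$ grows. If only polynomial dependence on $S$ is allowed, the best exponent of $1/\epsilon$ lies between $3$ and $7/2$. Our polynomial in $S$ has high degree and is not optimized. Factors of $\log H$ remain, whereas they can be removed for MDPs [25]. Finally, we bound episodes and not running time, since the algorithm of [8] is efficient only in its number of queries.

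## References

[1] Y. Bai, C. Jin, T. Yu. Near-optimal reinforcement learning with self-play. NeurIPS 2020.

[2] M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. FOCS 2021.

[3] J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS 2010.

[4] S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. JMLR, 2019.

[5] D. Burkholder. Distribution function inequalities for martingales. Annals of Probability, 1973.

[6] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[7] E. Chattopadhyay, P. Hatami, O. Reingold, A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. STOC 2018.

[8] X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC 2024.

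[9] M. Crandall, T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. American Journal of Mathematics, 1971.

[10] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT 2023.

[11] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Operations Research Letters, 1995.

[12] N. Jiang, A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. COLT 2018.

[13] C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.

[14] Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. Journal of the Mathematical Society of Japan, 1975.

[15] G. Li, Y. Chi, Y. Wei, Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. NeurIPS 2022.

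[16] S. Li, L. Yang. Horizon-free learning for Markov decision processes and games: stochastically bounded rewards and improved bounds. ICML 2023.

[17] Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS 2021.

[18] J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

[19] Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML 2021.

[20] G. Vigeral. Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces. ESAIM: COCV, 2010.

[21] R. Wang, S. Du, L. Yang, S. Kakade. Is long horizon RL more difficult than short horizon RL? NeurIPS 2020.

[22] Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT 2021.

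[23] Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT 2022.

[24] Z. Zhang, J. Lee, Y. Chen, S. Du. Horizon-free regret for linear Markov decision processes. ICLR 2024.

[25] R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

---

# Appendix

Theorem 1 summarizes the following two statements.

**Theorem 3 (Upper bound).** *For all $\epsilon,\delta\in(0,1)$, there is an algorithm that returns an $\epsilon$-Nash equilibrium with probability at least $1-\delta$ and uses at most*

$$\mathrm{poly}(S,\iota)\cdot\frac{A+B}{\epsilon^2}\cdot\min\big\{A,\;B,\;H,\;\epsilon^{-3/2},\;(S\iota)^{O(S)}\epsilon^{-1}\big\}$$

*episodes.*

**Theorem 4 (Lower bound).** *Let $S\ge5$, $H\ge4$, $\max\{A,B\}\ge2000$ and $\epsilon\le1/480$. Suppose an algorithm uses at most $K$ episodes and returns an $\epsilon$-Nash equilibrium with probability at least $1/2$ in every game. Then, for a universal constant $c>0$,*

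$$K\ge c\,S\cdot\frac{A+B}{\epsilon^2}\cdot\min\{A,B,H,\epsilon^{-1}\}.$$

*This holds even if $r$ is known.*

**Organization.** Appendix A states the outside results we use, and Appendix B gives the subroutines. Appendix C derives Theorem 3 from Theorem 2. Appendix D proves Theorem 2, using a martingale bound from Appendix E. Appendix F proves Theorem 4. Throughout, $C$ is a universal constant that may change between occurrences.

## A Technical Lemmas

**Fact 1 (Ville's inequality).** A nonnegative supermartingale ever exceeds $e^L$ times its initial value with probability at most $e^{-L}$. In particular, for adapted $X_i\in[0,1]$ with conditional means $\bar X_i$, each of the following holds for all $k$ with probability at least $1-e^{-L}$:

$$\sum_{i\le k}X_i\le2\sum_{i\le k}\bar X_i+L,\qquad\sum_{i\le k}\bar X_i\le2\sum_{i\le k}X_i+2L.$$

**Fact 2 ([8]).** Let $f:[0,1]^S\to[0,1]^S$ be a contraction in $\|\cdot\|$. A deterministic algorithm finds $x$ with $\|f(x)-x\|\le\xi$ using $O(S^2\log(1/\xi))$ queries to $f$.

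**Fact 3 ([7], first Fourier level).** If $f:\{0,1\}^n\to\{0,1\}$ is computed by an oblivious read-once branching program of width $w$, then $\sum_{i=1}^n|\widehat f(\{i\})|\le(C\log n)^w$.

**Fact 4 ([5]).** If $\xi_1,\dots,\xi_n$ are martingale differences, then $\Pr[(\sum_i\xi_i^2)^{1/2}>x]\le3\,\mathbb E|\sum_i\xi_i|/x$ for all $x>0$.

## B Missing Algorithms

### B.1 The Planning Algorithm

$\mathsf{Planning}(\sigma)$ runs $\mathsf{Iterate}$ with accuracy $\epsilon/16$. Given the queries $W^i$ and answers $G^i$ so far, define

$$\overline TV(s)=\min\Big\{1,\min_i\big(G^i(s)+|V-W^i|_+\big)\Big\},\qquad \underline TV(s)=\max\Big\{0,\max_i\big(G^i(s)-|W^i-V|_+\big)\Big\}.$$

On a new query $W$, it calls the stage-game solver at each state $s$. The solver returns a number $v$ with both certificates for $(s,W,v)$. The answer $G(s)$ is the point of $[\underline TW(s),\overline TW(s)]$ closest to $v$.

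When $\mathsf{Iterate}$ returns $\widehat V$, set $v^\sigma=\widehat V(s_1)$. Using the final maps, compute $\overline V_t=\overline T^t0$ and $\underline V_t=\underline T^t0$. This needs no samples. The policies are as follows.

- $\nu^\sigma_h(\cdot\mid s)$ is an upper certificate for $(s,\overline V_{H-h},\overline V_{H-h+1}(s))$.
- $\mu^\sigma_h(\cdot\mid s)$ is a lower certificate for $(s,\underline V_{H-h},\underline V_{H-h+1}(s))$.

Lemma 2 shows how to choose them among the certificates already found.

### B.2 The Stage-Game Solver

If $s$ is unvisited, return $v=1$ when $\sigma=1$ and $v=0$ when $\sigma=-1$. Since $\beta=2$, we have $g\ge0$ in the first case and $g\le0$ in the second. Hence arbitrary mixed actions are certificates.

Now let $s$ be visited, and put $\beta_0=\min_{s'}\beta(s,s')$. A sample that lands at $s'$ has *charge* $\beta(s,s')$. There are two variants of the solver.

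**Adaptive variant.** Let $\vartheta=100L/\eta$ and $K_0=\lceil\vartheta/\beta_0\rceil$. The following test examines a candidate value $v$.

> **Algorithm 2: $\mathsf{Test}(s,W,v)$**
>
> 1. For each action of either player and each rate $\rho\in\{1,\frac12,\dots,2^{-\lceil\log_2K_0\rceil}\}$, create an active *copy* with weight $w=\rho$.
> 2. Repeat $K_0$ times:
>    - Draw an active copy with probability proportional to its weight.
>    - Each active copy of the other player, with probability equal to its rate, samples its own action against the drawn action. It then multiplies its weight by $1+\eta g$ if it belongs to the max player, and by $1-\eta g$ otherwise.
>    - Deactivate each copy whose samples have total charge above $\vartheta$.
> 3. Choose a player whose copies were drawn at least $K_0/2$ times. Return the empirical distribution of that player's drawn actions.

If no active copy remains, the test returns arbitrarily.

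The solver runs a binary search from $[v_-,v_+]=[0,1]$. If the test at the midpoint returns a mixed action of the min player, the midpoint becomes $v_+$. Otherwise it becomes $v_-$. The search stops when $v_+-v_-\le\beta_0/8$. It returns $v=0$ if $v_-=0$ and $v=v_+$ otherwise, together with the latest mixed action found for each player.

**Tabulated variant.** Once per round, sample each pair $(a,b)$ until its total charge reaches $8SL/\eta$. Given $W$, form the matrix of empirical means of $r+\sigma\beta+W(s')$. Return its value, clipped to $[0,1]$, and its optimal mixed actions.

### B.3 The Sampling Procedure

Give each pair $(s,s')$ a set of $n(s,s')$ *tickets*. There is one blank ticket for each recorded episode that visits $s$. There is one ticket $(i,h)$ for each transition $s\to s'$ recorded at step $h$ in round $i$.

Let $d=\lfloor(H-1)/(S+1)\rfloor$ and $t_p=1+pd$. For $0\le p\le q\le S$, let $\pi[p,q]$ be the Markov policy pair obtained from $\pi$ by deleting its decision rules for steps $t_p,\dots,t_q-1$.

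Samples at $s$ are collected in *sessions*.

1. **Reach $s$.** Play fresh episodes, each with $\pi^i[p,q]$ for a uniformly random earlier round $i$ and a uniformly random pair $(p,q)$. Stop when $s$ occurs at a step at most $H-d$.
2. **Sample.** Play the requested joint action and observe $s'$.
3. **Return.** Draw a uniformly random ticket of $(s,s')$. For a ticket $(i,h)$, follow $\pi^i$ as if the current step were $h+1$. If $s$ occurs at a simulated step at most $H$, go to item 2. Otherwise, or if the ticket is blank, the return *fails*.

A session ends when a return fails or the actual episode ends. By the Markov property, each sample is a fresh draw from $P(\cdot\mid s,a,b)$.

## C Sample Complexity Analysis

First, the number of rounds is at most

$$J=1+S^2\big(1+\lceil\log_2(mH)\rceil\big).$$

Indeed, in each round but the last, $1+n(s,s')$ at least doubles for some pair with $n(s,s')<mH$.

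It follows that $1/\beta_0$, and the number of concentration events used below, are polynomial in $S,A,B,H,1/\epsilon$ and $L$. Each event fails with probability at most $2e^{-L}$. For large $C_0$, they all hold with probability at least $1-\delta/(2\lceil\log_2(2/\delta)\rceil)$. We call this the *good event*.

### C.1 Solving a Stage Game

**Lemma 1.** *On the good event, both variants return a value with upper and lower certificates. The adaptive variant always has total charge $O((A+B)\iota^3/\epsilon)$ per call. The tabulated variant always has total charge $O(SAB\iota/\epsilon)$ per state and round.*

*Proof.* The charge bounds follow from the stopping rules. In particular, an adaptive call runs $O(\iota)$ tests, each with $O((A+B)\iota)$ copies of charge at most $\vartheta+1$.

*Adaptive variant.* Consider one test. For copies $i$ and $j$ of different players, let $\bar g_{ij}$ be the mean of $g$ under their actions, negated if $i$ belongs to the min player. Put $\bar g_{ij}=0$ for copies of the same player. Then $\bar g_{ij}=-\bar g_{ji}$.

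In one iteration, the weight updates change $\sum_{i\text{ active}}w_i/\rho_i$ in expectation by

$$\eta\,\frac{\sum_{i,j}w_iw_j\bar g_{ij}}{\sum_jw_j}=0 .$$

Deactivation only decreases this sum, and its initial value is the number of copies, which is at most $e^L$. By Fact 1, every active copy satisfies

$$w_i/\rho_i\le e^{2L}.\tag{4}$$

Fix a copy $(a,\rho)$ of the max player, and let $b_1,b_2,\ldots$ be the drawn actions of the min player. We have $1/(1+\eta g)\le1-\eta\psi(g)$. Hence

$$\frac\rho w\exp\Big(\eta\rho\sum_t\mathbb E_{a,b_t}\psi(g)\Big),$$

stopped at deactivation, is a supermartingale with initial value $1$. By Fact 1 and (4), a copy that stays active satisfies

$$\eta\rho\sum_t\mathbb E_{a,b_t}\psi(g)\le3L.\tag{5}$$

Fact 1 also bounds the charge of every copy $(a,\rho)$ by $2\rho\sum_t\mathbb E_{a,b_t}\beta+L$. The same statements hold for the min player with $-g$ in place of $g$. In particular, copies of the lowest rate stay active.

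Suppose the test returns $\nu$, formed from $K_1\ge K_0/2$ draws. Fix $a$ and put $\bar\beta=\mathbb E_{a,\nu}\beta$. The quantity $\rho K_1\bar\beta$ is at least $\vartheta/2$ at the highest rate and at most $1$ at the lowest. So some rate has

$$\vartheta/8\le\rho K_1\bar\beta\le\vartheta/4 .$$

That copy has charge at most $\vartheta/2+L\le\vartheta$ and stays active. By (5),

$$\mathbb E_{a,\nu}\psi(g)\le\frac{3L}{\eta\rho K_1}\le\frac{24L}{\eta\vartheta}\bar\beta\le\frac{\bar\beta}4 .$$

Thus (2) holds with $1/4$ in place of $1/2$. If the test returns $\mu$, the same is true of (3).

Moving $v$ by at most $\beta_0/8$ changes $\psi(\pm g)$ by at most $\beta_0/4$. So the latest mixed action of each player is a certificate at both ends of the final interval. If the max player has none, then $v=0$. If the min player has none, then $v=1$. In these cases the missing certificate is trivial.

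*Tabulated variant.* Suppose $(a,b)$ is sampled $k$ times and has mean charge $\bar\beta$. Fact 1 gives $8SL/\eta\le2k\bar\beta+L$, so $SL/(\eta k)\le\bar\beta/2$. Bernstein's inequality, with a union bound over $k$ and $s'$, gives

$$|\widehat P(s')-P(s')|\le\sqrt{2P(s')L/k}+L/k .$$

By the Cauchy–Schwarz and AM–GM inequalities, for all $W$ and $v$,

$$|\widehat{\mathbb E}g-\mathbb Eg|\le\sqrt{\frac{2SL\,\mathbb Eg^2}k}+\frac{4SL}k\le2\eta\,\mathbb Eg^2+\frac{SL}{\eta k}\le2\eta\,\mathbb Eg^2+\frac{\bar\beta}2 .$$

Therefore $\mathbb E\psi(\pm g)\le\pm\widehat{\mathbb E}g+\bar\beta/2$ for each pair $(a,b)$. Averaging over the optimal mixed actions of the empirical game gives (2) unless $v=1$, and gives (3) unless $v=0$. ∎

### C.2 From Certificates to Policies

**Lemma 2.** *$\mathsf{Planning}$ always answers $O(Q)$ queries, and at most $H$. The vectors $\overline V_H$ and $\underline V_H$ are within $\epsilon/16$ of $\widehat V$. On the good event, for every $V$ and $s$, an upper certificate for $(s,V,\overline TV(s))$ and a lower certificate for $(s,V,\underline TV(s))$ are available.*

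*Proof.* By the triangle inequality for $|\cdot|_+$, both $\overline T$ and $\underline T$ belong to $\mathcal T$. Call the answers *consistent* if $G^i(s)-G^j(s)\le|W^i-W^j|_+$ for all $i,j,s$. For consistent answers, $\underline T\le\overline T$, and both maps send each $W^i$ to $G^i$. A new answer in $[\underline TW,\overline TW]$ preserves consistency.

Hence the run of $\mathsf{Iterate}$ is a valid run on the final $\overline T$, and also on the final $\underline T$. Theorem 2 gives the first two claims.

Since $\psi$ is increasing, certificates transfer as follows.

- An upper certificate for $(s,W,v)$ is one for $(s,W',v')$ whenever $\min\{1,v+|W'-W|_+\}\le v'\le1$.
- A lower certificate for $(s,W,v)$ is one for $(s,W',v')$ whenever $0\le v'\le\max\{0,v-|W-W'|_+\}$.

So if every answer has both certificates, the last claim holds: use the index $i$ that attains the minimum or maximum.

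We show by induction that every answer has both. If $G(s)=v$, use those from the solver. If $G(s)=\overline TW(s)<v$, an upper certificate transfers from an earlier answer, and the solver's lower certificate remains valid. The case $G(s)>v$ is symmetric. ∎

For a trajectory, let $\chi=\min\{1,\sum_{h=1}^H\beta(s_h,s_{h+1})\}$.

**Lemma 3.** *On the good event, for all policies $\mu'$ and $\nu'$,*

$$V^{\mu',\nu^\sigma}\le v^\sigma+\frac\epsilon8+6(1-\sigma)\,\mathbb E_{\mu',\nu^\sigma}\chi,\qquad V^{\mu^\sigma,\nu'}\ge v^\sigma-\frac\epsilon8-6(1+\sigma)\,\mathbb E_{\mu^\sigma,\nu'}\chi .$$

*Proof.* Consider play under $(\mu',\nu^\sigma)$. Let

$$\Sigma_h=\sum_{i<h}\beta(s_i,s_{i+1}),\qquad X_h=\sum_{i<h}r(s_i,a_i,b_i)+\sigma\Sigma_h+\overline V_{H-h+1}(s_h).$$

Let $\zeta$ be the first $h$ such that $\overline V_{H-h+1}(s_h)=1$, or $\Sigma_h\ge4$, or $h=H+1$. Then $\Sigma_\zeta\le6\chi$, and $|X_h|\le8$ for $h\le\zeta$. For $h<\zeta$, the increment $g=X_{h+1}-X_h$ satisfies (2) conditionally on the past and on $a_h$.

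Let $F(x)=x-4\eta x^2$ and $\kappa=1-8\eta X_h\in[\frac12,\frac32]$. Then

$$F(X_{h+1})-F(X_h)=\kappa g-4\eta g^2\le\kappa\,\psi(g).$$

Summing up to $\zeta$ gives $\mathbb EF(X_\zeta)\le F(X_1)+\frac34\mathbb E\Sigma_\zeta$. Hence

$$\mathbb EX_\zeta\le X_1+256\eta+\tfrac34\mathbb E\Sigma_\zeta .$$

Since $R\le1$, in each of the three stopping cases we have $R\le X_\zeta-\sigma\Sigma_\zeta+\frac14\Sigma_\zeta$. Therefore

$$\mathbb ER\le X_1+256\eta+(1-\sigma)\mathbb E\Sigma_\zeta.$$

The first claim follows from $X_1\le v^\sigma+\epsilon/16$ and $256\eta=\epsilon/16$.

For the second claim, define $X_h$ with $\underline V$, and replace the first stopping condition by $\underline V_{H-h+1}(s_h)=0$. The same calculation, applied to $-X_h$ with (3), gives

$$\mathbb EX_\zeta\ge X_1-256\eta-\tfrac34\mathbb E\Sigma_\zeta.$$

Rewards are nonnegative, so $R\ge X_\zeta-\sigma\Sigma_\zeta-\frac14\Sigma_\zeta$. The claim follows. ∎

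### C.3 Bound of the Sampling Cost

Let $\lambda_i(s)$ be the probability that an episode of $\pi^i$ visits $s$.

**Lemma 4.** *For uniformly random $(p,q)$, the pair $\pi^i[p,q]$ reaches $s$ by step $H-d$ with probability at least $\lambda_i(s)/(S+1)^2$.*

*Proof.* Consider a trajectory of $\pi^i$ that visits $s$. Either it does so by step $t_S\le H-d$, or it does so later and $s_{t_p}=s_{t_q}$ for some $p<q$. The first event has probability at most the success probability of $\pi^i[0,0]$.

Let $f_q(u)$ be the probability that $\pi^i$, started from $u$ at step $t_q$, visits $s$ by step $H$. For given $p<q$, the second event has probability at most

$$\mathbb E\big[\mathbf 1\{s_{t_p}=s_{t_q}\}f_q(s_{t_q})\big]\le\mathbb E f_q(s_{t_p}).$$

This is at most the success probability of $\pi^i[p,q]$. Sum over the at most $(S+1)^2$ pairs. ∎

**Lemma 5.** *Suppose that in each round, the number of solver calls that draw samples plus their total charge is always at most $X$. Then the expected number of episodes spent on sampling in a round is at most $2J^2S^2(S+2)^3\,mX$.*

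*Proof.* Define the *cost* of a sample and its return as

$$\mathbf 1\{\text{the return fails}\}+\frac{S+1}H\cdot(\text{number of steps used}),$$

computed as if the actual episode never ended. A session that reaches the end of the episode has used at least $d+1\ge H/(S+1)$ steps. So the number of sessions in a call is at most one plus the total cost.

Let $\Phi_i(s,s')$ be the sum of the expected costs of the round-$i$ tickets of $(s,s')$, and let $\Phi=\sum_i\Phi_i$. A blank ticket costs between $1$ and $S+2$.

For a ticket $(i,h)$, consider the recorded episode that created it. Let $h'$ be its next visit to $s$, with $h'=H+1$ if there is none. The ticket's expected cost equals the conditional expectation, given that episode up to $s_{h+1}$, of

$$\mathbf 1\{h'=H+1\}+(S+1)(h'-h)/H.$$

These quantities sum to at most $S+2$ over the visits to $s$ in one episode. Hence

$$\mathbb E[\Phi_i(s,s')\mid\pi^i]\le2(S+2)\,m\,\lambda_i(s).\tag{6}$$

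Now condition on the earlier rounds. A sample that lands at $s'$ has expected cost $\Phi(s,s')/n(s,s')\le\Phi(s,s')\beta(s,s')$. Also $\Phi(s,s')\ge1$ for visited $s$. By Lemma 4, a session takes at most $J(S+1)^2/\max_i\lambda_i(s)$ episodes in expectation. So the conditional expected number of episodes is at most

$$X\cdot J(S+1)^2\sum_i\sum_{s,s'}\frac{\Phi_i(s,s')}{\lambda_i(s)},$$

where $0/0=0$. Take expectations and apply (6). ∎

### C.4 Putting All Together

*Proof of Theorem 3.* In the last round, the total bonus of the $m$ recorded episodes is at most $\sum_{s,s'}n(s,s')\beta(s,s')\le2S^2$. By Fact 1, on the good event,

$$\mathbb E_{\mu^+,\nu^-}\chi\le2(2S^2+L)/m\le\epsilon/48 .$$

Apply Lemma 3 to $V^{\mu^+,\nu^-}$, from below with $\sigma=1$ and from above with $\sigma=-1$. This gives

$$v^+-v^-\le\epsilon/4+24\,\mathbb E_{\mu^+,\nu^-}\chi\le3\epsilon/4.$$

The other two cases of Lemma 3 give

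$$\max_{\mu'}V^{\mu',\nu^+}-\min_{\nu'}V^{\mu^-,\nu'}\le v^+-v^-+\epsilon/4\le\epsilon .$$

By Lemmas 1 and 2, we may apply Lemma 5 with $X=O(QS(A+B)\iota^3/\epsilon)$ for the adaptive variant, or with $X=O(S^2AB\iota/\epsilon)$ for the tabulated variant. Use the variant with the smaller bound. Since $J=O(S^2\iota)$, $m=O(S^2\iota/\epsilon)$ and $AB\le(A+B)\min\{A,B\}$, the expected number of episodes satisfies the stated bound.

To obtain a worst-case bound, restart whenever the algorithm exceeds twice the bound on its expectation. Allow $\lceil\log_2(2/\delta)\rceil$ attempts. The probability that all attempts are cut off is at most $\delta/2$. The probability that the good event fails in some attempt is also at most $\delta/2$. ∎

## D Proof of Theorem 2

For a finite nonempty set $\Lambda\subset[-1,1]$, let

$$\phi_\Lambda(y)=2\sum_{\lambda\in\Lambda}|y-\lambda|.$$

Define $\mathcal R(w,N)$ as the supremum of

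$$\sum_{k=1}^N\mathbb E\big[\phi_{\Lambda_k}(Y_k)-\phi_{\Lambda_k}(Y_{k-1})-\operatorname{dist}(Y_k,\Lambda_k)\big]\tag{7}$$

over finitely valued martingales $Y_0,\dots,Y_N$ in $[-1,1]$ and deterministic sets $\Lambda_k$ of size at most $w$. Appendix E proves the following.

**Lemma 6.** *For $w,N\ge2$, we have $\mathcal R(w,N)\le\min\{6wN^{1/3},\ (C\log(wN))^{Cw}\}$.*

### D.1 Error of the Implicit Euler Method

For $T\in\mathcal T$ and $\tau\ge1$, let $\mathcal J_\tau V$ be the fixed point of the contraction

$$W\mapsto\frac{V+\tau TW}{1+\tau}.$$

Then (1) reads $W_k=\mathcal J_\tau W_{k-1}$. The fixed-point equation and the triangle inequality give

$$\|\mathcal J_\tau V-\mathcal J_\tau V'\|\le\|V-V'\|,\qquad\|\mathcal J_\tau V-V\|\le\tau\|TV-V\|.\tag{8}$$

**Lemma 7.** *Let $D\ge N$ be positive integers and $\tau=D/N$. For every $V\in[0,1]^S$,*

$$\|T^DV-\mathcal J_\tau^NV\|\le D\,\|TV-V\|\cdot\frac{\mathcal R(2S+1,N)}N .$$

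*Proof.* Let $\Delta=\|TV-V\|$, which we may assume is positive. Put

$$V_t=T^tV,\qquad W_k=\mathcal J_\tau^kV,\qquad e_k(t)=\frac{\|V_t-W_k\|}{\tau\Delta},$$

$$\Lambda_k=\{-1\}\cup\Big\{\pm\frac{W_k(s)-W_{k-1}(s)}{\tau\Delta}:s\in[S]\Big\}.$$

By (8), $\Lambda_k\subset[-1,1]$ and $e_k(0)\le k$. Also $e_0(t)\le t/\tau$.

*Step 1: a recursion with few slopes.* For $k,t\ge1$, equation (1) gives

$$V_t-W_k=(TV_{t-1}-TW_k)+\frac{W_k-W_{k-1}}\tau=(V_t-W_{k-1})-(W_k-W_{k-1}).$$

Evaluate both expressions at a coordinate and sign that attain $\|V_t-W_k\|$. For the corresponding $\lambda\in\Lambda_k$,

$$e_k(t)\le\min\{e_k(t-1)+\lambda/\tau,\;\;e_{k-1}(t)-\lambda\}.\tag{9}$$

*Step 2: a comparison function.* Let $\operatorname{cav}$ denote the least concave majorant on $[-1,1]$. Define $c_0=0$ and

$$c_k=\operatorname{cav}\big[c_{k-1}+\phi_{\Lambda_k}-\operatorname{dist}(\cdot,\Lambda_k)\big]-\phi_{\Lambda_k},\qquad M_k(x)=\max_{|y|\le1}\,\{xy+c_k(y)\}.$$

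Each $c_k$ is continuous, $c_k+\phi_{\Lambda_k}$ is concave, and

$$c_k(z)\ge c_{k-1}(z)-|z-\lambda|\qquad\text{for all }\lambda\in\Lambda_k.\tag{10}$$

We claim that $e_k(t)\le M_k(t/\tau-k)$. For $k=0$, this holds because $M_0(x)=|x|$. For $t=0$, it holds because (10) gives $c_k(-1)\ge0$.

For $k,t\ge1$, put $x=t/\tau-k$ and use induction on $k+t$. Let $y$ attain $M_k(x-1/\tau)$, and let $z$ attain $M_{k-1}(x+1)$. By (9), $e_k(t)\le\min\{I_1,I_2\}$, where

$$I_1=xy+c_k(y)+(\lambda-y)/\tau,\qquad I_2=xz+c_{k-1}(z)+z-\lambda .$$

If $y\ge\lambda$, then $I_1\le M_k(x)$. If $z\le\lambda$, then $I_2\le M_k(x)$ by (10).

Otherwise $y<\lambda<z$. Write $\lambda=(1-p)y+pz$, and let $\omega=(1-p)(\lambda-y)=p(z-\lambda)$. Every term of $\phi_{\Lambda_k}$ is convex, and the term with its kink at $\lambda$ shows that

$$(1-p)\phi_{\Lambda_k}(y)+p\,\phi_{\Lambda_k}(z)-\phi_{\Lambda_k}(\lambda)\ge4\omega.$$

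Concavity of $c_k+\phi_{\Lambda_k}$ and (10) then give

$$c_k(\lambda)\ge(1-p)c_k(y)+p\,c_k(z)+4\omega\ge(1-p)c_k(y)+p\,c_{k-1}(z)+3\omega .$$

Since $\tau\ge1$,

$$(1-p)I_1+pI_2\le x\lambda+(1-p)c_k(y)+p\,c_{k-1}(z)+2\omega\le x\lambda+c_k(\lambda)\le M_k(x).$$

This proves the claim. In particular, $e_N(D)\le M_N(0)=\max_yc_N(y)$.

*Step 3: a martingale.* For continuous $f$, the value $\operatorname{cav}f(y)$ equals $\mathbb Ef(Y)$ for some $Y$ that has mean $y$ and takes at most two values. Start at a maximizer of $c_N$ and apply this for $k=N,\dots,1$. This expresses $\max_yc_N(y)$ in the form (7), with the sets in reverse order. Hence $e_N(D)\le\mathcal R(2S+1,N)$. ∎

### D.2 The Algorithm $\mathsf{Iterate}$

*Proof of Theorem 2.* Direct iteration uses $H$ queries. For the other two bounds, let $V_t=T^t0$. Since $T$ is monotone and $V_1\ge V_0$, each coordinate of $V_t$ increases within $[0,1]$. Hence $\sum_t\|V_{t+1}-V_t\|\le S$. The terms are nonincreasing, so

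$$\|TV_t-V_t\|\le S/(t+1).\tag{11}$$

Compute $V_1$ directly. Then, for each power of two $t<H$, advance by $D=\min\{t,H-t\}$ steps. If $D\le N$, apply $T$ directly. Otherwise apply $\mathcal J_{D/N}$ a total of $N$ times, computing each application by Fact 2 with $\xi=\epsilon/(4H^2)$.

Each computed fixed point is within $(1+\tau)\xi\le2H\xi$ of the exact one, and there are at most $H$ of them. By Lemma 7 and (11), an exact stage started at $V_t$ has error at most $S\,\mathcal R(2S+1,N)/N$. All maps involved are nonexpansive, so these errors add. The total error is at most

$$\frac\epsilon2+\lceil\log_2H\rceil\cdot\frac{S\,\mathcal R(2S+1,N)}N .$$

By Lemma 6, this is at most $\epsilon$ for some $N=O((S^2\iota/\epsilon)^{3/2})$, and also for some $N=(S\iota)^{O(S)}/\epsilon$. The number of queries is $O(NS^2\iota^2)$. ∎

## E Bound of the Martingale Functional

We prove the two bounds of Lemma 6 separately.

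### E.1 The Polynomial Bound

The exponent $1/3$ also arises in the coin problem for branching programs [2]. We give a direct argument.

Let $U_k(y)=\mathbb E|Y_k-y|$ for $y\in\mathbb R$. These functions are convex, $1$-Lipschitz and nondecreasing in $k$. They all coincide for $|y|\ge1$. With $h_k=\sup_y(U_k-U_{k-1})(y)$, the sum (7) is at most $2w\sum_kh_k$.

Consider the Moreau envelopes

$$\widetilde U_k(y)=\min_z\{U_k(z)+(y-z)^2/2\}.$$

Their derivatives are nondecreasing and $1$-Lipschitz. Their convex conjugates are $U_k^*(p)+p^2/2$. Hence $U_k\le U_{k-1}+h$ if and only if $\widetilde U_k\le\widetilde U_{k-1}+h$.

So $f_k=\widetilde U_k-\widetilde U_{k-1}$ is nonnegative, has maximum $h_k$, and has a $1$-Lipschitz derivative. It vanishes for $|y|\ge2$, because the minimizing $z$ is within $1$ of $y$. At a maximizer $y^*$, we have $f_k(y^*+x)\ge h_k-x^2/2$. Integrating over $|x|\le\sqrt{h_k}$ gives $\int f_k\ge h_k^{3/2}$.

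On the other hand,

$$\sum_kf_k\le\sup_y(U_N-U_0)(y)\le\mathbb E|Y_N-Y_0|\le1.$$

Therefore $\sum_kh_k^{3/2}\le4$. Hölder's inequality gives $\sum_kh_k\le3N^{1/3}$, which proves the first bound. ∎

### E.2 The Polylogarithmic Bound

We first treat processes that take few values. Call $\sum_j\mathbb E|Z_{j+1}-Z_j|$ the *variation* of a process $(Z_j)$.

**Lemma 8.** *Let $Z_1,\dots,Z_n\in[-1,1]$ with $n\le N$, where each $Z_j$ takes at most $w$ values. Let $\gamma_j=\mathbb E[Z_{j+1}\mid Z_j]-Z_j$. Then the variation is at most*

$$\Gamma\Big(1+\sum_j\mathbb E|\gamma_j|\Big),\qquad\text{where }\Gamma=(C\log(wN))^{Cw}.$$

*Proof.* Both sides depend only on the laws of consecutive pairs, so we may assume that $(Z_j)$ is a Markov chain.

*Zero drift.* Suppose all $\gamma_j=0$, and condition on $Z_1$. Append a final step that outputs a bit with mean $(1+Z_n)/2$. The Doob martingale of this bit is $(1+Z_j)/2$.

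Round all transition probabilities to multiples of $2^{-\ell}$, where $\ell=O(\log(wN))$, changing each row by at most $1/(CN^2)$ in total variation. The value of each state and the law of each consecutive pair change by $O(1/N)$. So the variation of the Doob martingale changes by $O(1)$.

The rounded chain can be simulated by a read-once branching program on $nw\ell$ uniform bits. For each transition, process the source states in turn, giving each a block of $\ell$ bits. The block is read as a binary fraction and compared with that source's cumulative probabilities. At each layer there are at most $w$ waiting sources, $w$ undecided prefixes and $w$ decided targets. The width is therefore at most $3w$.

Revealing the bits one at a time can only increase the variation of the Doob martingale. As in [3], relabel the two edges at each node so that bit $1$ leads to the larger acceptance probability. This does not change the law of the path. For the relabeled program $f$, the expected absolute increment at bit $i$ is exactly $|\widehat f(\{i\})|$. Fact 3 gives the claim.

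*General drift.* Define a killed chain as follows. At step $j$, with probability $q_j$, it jumps to the absorbing value $-3\operatorname{sign}(\gamma_j)$. Otherwise it moves as $Z$ does. If $u_j\ge2$ is the distance from $Z_j$ to that absorbing value, take

$$q_j=\frac{|\gamma_j|}{|\gamma_j|+u_j}\le\min\{\tfrac12,|\gamma_j|\}.$$

From any starting point, the killed chain is a martingale in $[-3,3]$ with at most $w+2$ values at each time. By the first case, its variation is at most $(C\log(wN))^{Cw}$.

Now mark step $j$ of the original chain with probability $q_j$, independently of $Z_{j+1}$ given the past. The unmarked steps carry at least half of the variation. They form at most $1+\sum_j\mathbb E|\gamma_j|$ runs in expectation. Given its starting point, each run evolves as the killed chain before absorption. Summing over the runs proves the lemma. ∎

*Proof of the second bound in Lemma 6.* Put

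$$d_k=\mathbb E\operatorname{dist}(Y_k,\Lambda_k),\qquad\mathcal D=\sum_kd_k,\qquad\mathcal V=\sum_k\mathbb E|Y_k-Y_{k-1}|.$$

Since $\phi_{\Lambda_k}$ is $2w$-Lipschitz, (7) is at most $2w\mathcal V-\mathcal D$.

Let $\ell$ be a block length, chosen below. If $N<\ell$, then (7) is at most $4w\ell$. Otherwise split $[N]$ into consecutive blocks with lengths in $[\ell,2\ell)$. In block $j$, choose a time $k_j$ that minimizes $d_k$. Then $\sum_jd_{k_j}\le\mathcal D/\ell$.

Let $Z_j$ be the point of $\Lambda_{k_j}$ nearest to $Y_{k_j}$. Because $Y$ is a martingale, the drift of $Z$ satisfies $\mathbb E|\gamma_j|\le d_{k_j}+d_{k_{j+1}}$.

The times $k_j$ cut $[0,N]$ into at most $N+1$ intervals $I$, each of length at most $4\ell$. Let $\Xi_I$ be the total increment of $Y$ over $I$. The two end intervals contribute at most $4$, so Lemma 8 gives

$$\sum_I\mathbb E|\Xi_I|\le(\Gamma+5)(1+2\mathcal D/\ell).\tag{12}$$

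Let $q_I$ be the square root of the sum of squared increments of $Y$ in $I$. Then $q_I\le2\sqrt N$. Integrating Fact 4 over $x\in[1/N,2\sqrt N]$ gives

$$\mathbb Eq_I\le1/N+3\log(2N^{3/2})\,\mathbb E|\Xi_I| .$$

By the Cauchy–Schwarz inequality and (12),

$$\mathcal V\le2\sqrt\ell\sum_I\mathbb Eq_I\le\Gamma'\sqrt\ell\,(1+\mathcal D/\ell),$$

where $\Gamma'=(C\log(wN))^{Cw}$ does not depend on $\ell$.

Choose $\ell=\lceil(2w\Gamma')^2\rceil$. Then $2w\mathcal V\le\ell+\mathcal D$, so (7) is at most $\ell$. In both cases, (7) is at most $(C\log(wN))^{Cw}$. ∎

## F Proof of the Lower Bound

*Proof of Theorem 4.* Assume $A\ge B$. For $B>A$, exchange the players and negate the numbers $p$ and $q$ below. Set

$$\alpha=60\epsilon,\qquad N=\min\Big\{\Big\lfloor\frac A4\Big\rfloor,\;B,\;H,\;\Big\lfloor\frac1{8\alpha}\Big\rfloor\Big\},\qquad S'=S-4,\qquad A'=A-2N\ge1000 .$$

**The game.** There are $S'$ *decision states* and four other states, at which actions have no effect.

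- The initial state moves to a uniformly random decision state with probability $1/H$, and otherwise stays.
- The *clock* state is absorbing and pays $1/H$ per step.
- The *prize* state pays $1$ and moves to the sink.
- The *sink* is absorbing.

All other rewards are zero, so the total reward is at most $1$.

At a decision state, the actions determine numbers $p,q\in[-\frac18,\frac18]$. The next state is the prize with probability $\frac14+p$, the clock with probability $\frac14+q$, and the sink otherwise. At step $h\le H-1$, write $\theta=(H-h)/H$. The expected remaining reward is

$$\tfrac14(1+\theta)+(p+q\theta).$$

Call $p+q\theta$ the *gain*.

The min player has actions $b\in[N]$, and any further actions are copies of action $N$. The max player has $A'$ *arms* and $2N$ *threats* $(i,\pm)$, for $i\in[N]$. For each decision state $x$ and each $b\in[N]$, draw a hidden arm $a^*_{x,b}$ independently and uniformly. Choose $p$ and $q$ so that the gains are as follows.

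| Action of the max player | Gain against $b$ |
|---|---|
| arm $a$ | $\alpha\,\mathbf 1\{a=a^*_{x,b}\}$ |
| threat $(i,+)$ | $\frac18\,\mathbf 1\{b\le i\}\,(\theta-i/N)$ |
| threat $(i,-)$ | $\frac18\,\mathbf 1\{b>i\}\,(i/N-\theta)$ |

Say that step $h$ lies in *cell* $j$ if $(j-1)/N<\theta\le j/N$. Let $\omega_{x,j}$ be the probability of being at $x$ during cell $j$. It does not depend on the policies. Each step $2\le h\le H-1$ contributes between $1/(3S'H)$ and $1/(S'H)$, and a cell contains at most $2H/N$ steps. Hence

$$\omega_{x,j}\le\frac2{S'N},\qquad\sum_{x,j}\omega_{x,j}\ge\frac{H-2}{3H}\ge\frac16 .$$

**An equilibrium reveals many hidden arms.** In cell $j$, let the max player choose uniformly among

$$a^*_{x,j-1},\quad a^*_{x,j},\quad a^*_{x,j+1},\quad(j-2,+),\quad(j+1,-),$$

omitting those whose index is outside $[N]$. Each has nonnegative gain against every $b$.

If $|b-j|\le1$, one of the arms gains $\alpha$. Otherwise one of the threats gains at least $1/(8N)\ge\alpha$. So the max player can guarantee an expected gain of $\frac16\cdot\frac\alpha5=2\epsilon$. If $(\mu,\nu)$ is an $\epsilon$-Nash equilibrium, then $\mu$ must guarantee an expected gain of at least $\epsilon$.

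Now let the min player choose $b=j$ in cell $j$. Every threat then has nonpositive gain. Let $\bar\mu_{x,j}$ be the law of the action of $\mu$ against this policy, given arrival at $x$ in cell $j$. Choose it arbitrarily if $\omega_{x,j}=0$. Then

$$\alpha\sum_{x,j}\omega_{x,j}\,\bar\mu_{x,j}(a^*_{x,j})\ge\epsilon.$$

So the average of $\bar\mu_{x,j}(a^*_{x,j})$ over the $S'N$ pairs is at least $1/120$. Since the learner succeeds with probability at least $1/2$, its output satisfies

$$\frac1{S'N}\sum_{x,j}\mathbb E\,\bar\mu_{x,j}(a^*_{x,j})\ge\frac1{240}.\tag{13}$$

**The cost of finding them.** Let $n_{x,j}$ be the number of times the learner plays column $j$, or a copy of it, at $x$. Each episode contains at most one decision, so $\sum_{x,j}n_{x,j}\le K$. With $n_0=1000K/(S'N)$, at most a $1/1000$ fraction of the pairs have $n_{x,j}>n_0$.

Fix $(x,j)$ and all other hidden arms. Stop the learner just before $n_{x,j}$ would exceed $n_0$. Let $\xi(a)=\bar\mu_{x,j}(a)$ if it finishes without being stopped, and $\xi(a)=0$ otherwise. Let $\mathbb P_a$ be the law of the stopped run when $a^*_{x,j}=a$. Let $\mathbb P_0$ be its law when column $j$ at $x$ has no hidden arm.

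The two games differ only at $(x,a,j)$. One sample there has KL divergence at most $10\alpha^2$, by the $\chi^2$ bound. The chain rule gives

$$\sum_a\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le10\alpha^2n_0 .$$

Since $\sum_a\xi(a)\le1$, Pinsker's and Jensen's inequalities give

$$\frac1{A'}\sum_a\mathbb E_a\,\xi(a)\le\frac1{A'}+\sqrt{\frac{5\alpha^2n_0}{A'}} .$$

Averaging over the other hidden arms and over $(x,j)$, and comparing with (13), we obtain

$$\frac1{240}\le\frac1{1000}+\frac1{1000}+\sqrt{\frac{5\alpha^2n_0}{A'}} .$$

Thus $n_0=\Omega(A'/\alpha^2)$, and $K=\Omega(S'NA'/\epsilon^2)$. Finally, $S'\ge S/5$, $A'\ge(A+B)/4$ and $N=\Omega(\min\{A,B,H,1/\epsilon\})$, which proves the theorem. ∎
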